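\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\DK}{\mathtt{D}_K}
\newcommand{\TS}{\textsc{ThetaSketch}\xspace}
\newcommand{\CTS}{\textsc{CircuitThetaSketch}\xspace}
\newcommand{\CS}{\textsc{CountSketch}\xspace}

\title{The ThetaSketch for Relative Error Kernel Distance,\\ and Kernel PCA in Input Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

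\begin{document}
\maketitle

\begin{abstract}
We give an oblivious feature map for the Gaussian kernel on $\R^d$ that preserves the kernel distance between two point sets within a factor $1\pm\eps$. There is no additive term, and no assumption on the radius or spacing of the data. The map is built from random theta functions and comes in two versions. The cost of the first depends only on $d$ and $\eps$. The second uses only elementary operations, $O(d^2\eps^{-2}\log(nd/\eps))$ of them per point for sets of $n$ points. We also show that a \CS of the raw input with $\poly(k/\eps)$ rows preserves all rank-$k$ kernel PCA costs, for every radial kernel. This gives relative error kernel PCA in time $O(\nnz(X))+n\cdot\poly(k/\eps)$ with no dependence on the spectrum, and resolves an open problem of Musco and Woodruff [NIPS 2017].
\end{abstract}

\section{Introduction}

A positive definite kernel $K$ on $\R^d$ comes with a map $\phi$ into a reproducing kernel Hilbert space (RKHS) such that $\langle\phi(x),\phi(x')\rangle=K(x,x')$. This lets linear methods such as regression, PCA and $k$-means work with non-linear features. The standard example is the Gaussian kernel $K(x,x')=\exp(-\|x-x'\|^2)$. The price is the $n\times n$ Gram matrix $K_X$ of the data set $X$.

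For large $n$ one replaces $\phi$ by a short random map that is \emph{oblivious}, meaning that it is drawn without looking at the data. The random Fourier features (RFFs) of Rahimi and Recht~\cite{RR} do this with additive error. Later sketches~\cite{AKM,PT,Ahle} have multiplicative error, except for a leftover additive term whose size enters the running time. Linear sketches of Euclidean data need no such term. We show that two basic kernel problems do not need it either.

\paragraph{The kernel distance and the additive term.}
The \emph{kernel distance}, or maximum mean discrepancy~\cite{Gretton}, between point sets $P,Q\subset\R^d$ is
\[
\DK(P,Q)=\Big\|\frac1{|P|}\sum_{x\in P}\phi(x)-\frac1{|Q|}\sum_{x\in Q}\phi(x)\Big\|.
\]
Computing it directly takes quadratic time. Given a feature map $G$, write $F(P)=\frac1{|P|}\sum_{x\in P}G(x)$. For the Gaussian kernel, Phillips and Tai~\cite{PT} constructed maps with \emph{almost} relative error,
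\[
\big|\|F(P)-F(Q)\|^2-\DK^2(P,Q)\big|\le\eps\,\DK^2(P,Q)+\alpha .
\]
Their \textsc{GaussianSketch} takes $O(\frac{d^2}{\eps^2}\log\frac d\eps+ds)$ time per point, where the truncation degree $s$ grows with the radius of the data and with $\log(1/\alpha)$.

A logarithm of $1/\alpha$ can be expensive even on well-spaced data. Let $T_n$ be the Chebyshev polynomial, and let $P,Q\subset[-1,1]$ be the solutions of $T_n(x)=1/2$ and of $T_n(x)=-1/2$. These $2n$ points are $\Omega(1/n^2)$ apart. The first $n-1$ moments of $P$ and $Q$ agree, so their Fourier transforms differ by at most $2|\omega|^n/n!$ at angular frequency $\omega$. Squaring and averaging over $\omega\sim N(0,2)$ gives $\DK^2(P,Q)\le4^{n+1}/n!$. Making $\alpha$ this small requires $s=\Omega(n)$, and then the sketch is no faster than the direct computation.

\paragraph{Our Results.}
We give two sketches for the Gaussian kernel such that, for any $P,Q\subset\R^d$, with probability at least $9/10$,
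\begin{equation}\label{eq:goal}
\big|\|F(P)-F(Q)\|^2-\DK^2(P,Q)\big|\le\eps\,\DK^2(P,Q).
\end{equation}
The first is the \TS (Theorem~\ref{thm:main}). It processes a point with $O(d^2/\eps^2)$ evaluations of the Jacobi theta function and $O(\frac{d^2}{\eps^2}\log\frac d\eps)$ other operations. It has no parameter for the size of the sets, and it applies to arbitrary probability distributions.

The second is the \CTS (Theorem~\ref{thm:circuit}). It replaces each theta function by a small arithmetic circuit applied to Fourier features. For sets with at most $n$ points in total, it takes $O(\frac{d^2}{\eps^2}\log\frac{nd}\eps)$ operations per point. So the kernel distance of any two point sets can be approximated to relative error in time near-linear in $n$ and polynomial in $d$.

Our third result concerns kernel PCA. Write $K_X=B_XB_X^T$, and let $[B_X]_k$ be the best rank-$k$ approximation of $B_X$. The task is to find $V\in\R^{n\times k}$ with orthonormal columns such that
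\begin{equation}\label{eq:pca}
\|B_X-VV^TB_X\|_F^2\le(1+\eps)\|B_X-[B_X]_k\|_F^2 .
\end{equation}
We solve it in time
\[
O(\nnz(X))+n\cdot\poly(k/\eps)
\]
for every continuous radial kernel (Theorem~\ref{thm:pca}), where $\nnz(X)$ counts the non-zero input coordinates. This includes the Gaussian, Laplace $e^{-\|x-x'\|_2}$, Mat\'ern and Cauchy kernels at every bandwidth. The reason is that a \emph{linear} sketch of the input, whose dimension does not depend on $n$, $d$ or the kernel, preserves the left side of \eqref{eq:pca} for all $V$ at once (Theorem~\ref{thm:pcp}).

As in~\cite{PT,MW}, running times count operations on real numbers. We allow arithmetic, square roots, complex exponentials and uniform random numbers, and in Section~\ref{sec:pca} also evaluation of the kernel at a given distance. We do not claim the same bounds for bit complexity, since the working precision must grow as the quantity being estimated shrinks.

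\paragraph{Implications.}
The kernel distance now inherits locality sensitive hashing (LSH) from Euclidean space at every scale, with no lower bound on the distances involved. We also obtain an oblivious subspace embedding for the Gaussian RKHS without regularization, and a dimension reduction for kernel $k$-means in input sparsity time. Section~\ref{sec:ext} gives the details.

\subsection{Comparison to Other Work on Sketching Kernels}

\paragraph{Approximating kernel values and distances.}
Chen and Phillips~\cite{CP} show that RFFs give relative error for the kernel distance between two single points. Mahabadi, Silwal and Wagner~\cite{MSW} compute features with additive error $\eps$ in time $\tilde O(d+1/\eps^2)$. Neither result gives \eqref{eq:goal} for sets. We know of no earlier subquadratic algorithm with that guarantee for $d\ge2$, oblivious or not.

\paragraph{Regularized spectral approximation.}
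Avron et al.~\cite{AKM}, Ahle et al.~\cite{Ahle}, and Woodruff and Zandieh~\cite{WZ20,WZ22} approximate $K_X+\lambda I$, where $\lambda$ plays the role of $\alpha$. Their Gaussian bounds grow with the radius and diverge as $\lambda\to0$. Erd\'elyi, Musco and Musco~\cite{EMM} remove the radius for $d=1$. Their time per point is polynomial in the statistical dimension, which equals $n$ at $\lambda=0$. When the radius and $\log(1/\alpha)$ are small, the high-dimensional sketches of~\cite{PT,Ahle} keep one advantage over ours: their time is linear in $d$.

\paragraph{Approximate kernel PCA.}
Avron, Nguyen and Woodruff~\cite{ANW} achieve \eqref{eq:pca} in input sparsity time for polynomial kernels of constant degree. Nystr\"om sampling~\cite{MM} handles general kernels, but spends $\tilde O(\nnz(X)k/\eps)$ time on kernel evaluations. For radial kernels, Musco and Woodruff~\cite{MW} obtain $O(\nnz(X))+\tilde O(n^{\omega+1.5}(k/(\sigma_{k+1}\eps^2))^{\omega-1.5})$, where $\sigma_{k+1}$ is the $(k+1)$st eigenvalue of $K_X$ and $\omega$ is the matrix multiplication exponent. They ask whether $O(\nnz(X))+n\cdot\poly(k/\eps)$ is possible, and single out the removal of $\sigma_{k+1}$. The later Gaussian results~\cite{PT,Ahle,WZ20} depend on the radius and on $\alpha$ or $\lambda$, and Phillips and Tai pose the question again with an additive term allowed. Theorem~\ref{thm:pca} gives the running time that Musco and Woodruff asked for, on their whole class of kernels. Their hardness result concerns low-rank approximation of $K_X$ itself, which is a different problem.

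\paragraph{Sources of the techniques.}
The moment identity in Lemma~\ref{lem:theta} is a form of the theorem of Conrad, Iosue, Burchards and Albert~\cite{CIBA} that random lattice (GKP) quantum states form a $2$-design. It rests on Siegel's mean value theorem~\cite{Siegel}; see also Marklof~\cite{Marklof} on random theta sums. We include a direct proof. Quadratic phases are likewise a known source of $2$-designs~\cite{KR}, and Landen's identities are a classical tool for computing theta functions~\cite{Labrande}. We factor the kernel over coordinates as in~\cite{PT}, and compress one factor at a time in the spirit of~\cite{Ahle}, using the randomized Hadamard transform~\cite{AC}. The PCA proof borrows the head and tail decomposition of~\cite{CEMMP}, and the idea from~\cite{EMM} of using column subset selection to pass to sparse exponential sums.

\section{The ThetaSketch and its Properties}

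Until Section~\ref{sec:pca}, $K$ is the Gaussian kernel. A \emph{weighted set} of size $n$ is a sum $\mu=\sum_{i=1}^nw_i\delta_{x^{(i)}}$ with complex weights. We write
\[
\mu(f)=\sum_iw_if(x^{(i)}),\qquad \|\mu\|_K^2=\sum_{i,i'}w_i\overline{w_{i'}}\,K(x^{(i)},x^{(i')}).
\]
With weights $1/|P|$ on $P$ and $-1/|Q|$ on $Q$, we have $\|\mu\|_K=\DK(P,Q)$ and $\mu(G)=F(P)-F(Q)$. The letter $C$ denotes absolute constants.

\paragraph{Chaining one-dimensional features.}
Call a random function $f:\R\to\C$ a \emph{$(\kappa,n)$-feature} if every weighted set $\nu$ on $\R$ of size at most $n$ satisfies
\[
\E|\nu(f)|^2=\|\nu\|_K^2\qquad\text{and}\qquad\E|\nu(f)|^4\le\kappa\|\nu\|_K^4 .
\]
An RFF has the first property. The difficulty is to get the second with constant $\kappa$, however much cancellation there is in $\nu$.

Let $m$ be a power of two, and let $H$ be the $m\times m$ Walsh--Hadamard matrix with entries $\pm1/\sqrt m$. For $j\in[d]$ and $u\in[m]$, take random functions $f_{j,u}$ and uniform signs $\sigma_{j,u}$, all independent. Let $D_j(t)$ be the diagonal matrix with entries $\sigma_{j,u}f_{j,u}(t)$. The \emph{chain} of these functions is the map $G:\R^d\to\C^m$ given by
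\begin{equation}\label{eq:chain}
G(x)=HD_d(x_d)\,HD_{d-1}(x_{d-1})\cdots HD_1(x_1)\,\mathbf 1/\sqrt m .
\end{equation}
Evaluating it takes $dm$ function values and $O(dm\log m)$ further operations.

\paragraph{The ThetaSketch.}
Draw $\tau=\xi+\I y$ with density $3/(\pi y^2)$ on the region $|\xi|\le1/2$, $|\tau|\ge1$, $y>0$. To do so, take $\xi=\sin\gamma$ and $y=(\cos\gamma)/\rho$, with $\gamma$ uniform in $[-\pi/6,\pi/6]$ and $\rho$ uniform in $(0,1]$. Independently draw $a,b\in[0,1)$ and $\varphi\in[0,2\pi)$ uniformly. For $w\in\C$ let
\[
\Theta(w)=(2y)^{1/4}e^{\pi(w^2-|w|^2)/2}\sum_{t\in\Z+b}\exp\big(\pi\I\tau t^2+2\pi\I t(\sqrt y\,w+a)\big).
\]
This is one value of the Jacobi theta function times an exponential. The term indexed by $t$ has modulus $(2y)^{1/4}\exp(-\pi(\sqrt y\,t+\operatorname{Im}w)^2)$, and $y\ge\sqrt3/2$. So the series converges rapidly, and $\Theta$ is a bounded function of $w$. The \emph{theta feature} is
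\[
f(x)=\Theta\big(e^{\I\varphi}\sqrt{2/\pi}\,x\big),
\]
and $\TS_m$ is the chain of independent theta features. A theta feature depends on only five random numbers, yet it has the same fourth moments as the complex Gaussian process with covariance $K$.

\begin{lemma}\label{lem:theta}
For every weighted set $\nu$ on $\R$, the theta feature satisfies $\E|\nu(f)|^2=\|\nu\|_K^2$ and $\E|\nu(f)|^4=2\|\nu\|_K^4$.
\end{lemma}

\begin{proof}
Fix $\tau$ and $w,w'\in\C$. We compute the Fourier coefficient $c_{r,r'}$ of $\Theta(w)\overline{\Theta(w')}$ as a function of $(a,b)\in[0,1]^2$. Integrating against $e^{-2\pi\I ra}$ keeps the pairs of terms $(t,t-r)$. Integrating against $e^{-2\pi\I r'b}$ then turns the sum over $t\in\Z+b$ into an integral over $\R$. So $c_{r,r'}$ equals $\sqrt{2y}\,\exp(\frac\pi2(w^2+\bar w'^2-|w|^2-|w'|^2))$ times
\[
\int_\R\exp\Big(\pi\I\tau t^2-\pi\I\bar\tau(t-r)^2+2\pi\I\sqrt y\,\big(tw-(t-r)\bar w'\big)-2\pi\I r't\Big)\,dt .
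\]
Put $\lambda=\lambda_1+\I\lambda_2=(r\tau-r')/\sqrt y$. After the shift $t\mapsto t+r/2$, the exponent becomes
\[
-2\pi yt^2+2\pi\I\sqrt y\,t\,(\lambda_1+w-\bar w')-\tfrac\pi2\lambda_2^2+\pi\I\lambda_2(w+\bar w')-\pi\I rr'.
\]
The first two terms integrate to $(2y)^{-1/2}\exp(-\frac\pi2(\lambda_1+w-\bar w')^2)$. Therefore
\[
c_{r,r'}=(-1)^{rr'}\exp\Big(\pi w\bar w'-\tfrac\pi2|w|^2-\tfrac\pi2|w'|^2\Big)\exp\Big(-\tfrac\pi2|\lambda|^2-\pi\bar\lambda w+\pi\lambda\bar w'\Big).
\]

Now take $x_1,\dots,x_4\in\R$. Let $z_i=\sqrt{2/\pi}\,x_i$, $w_i=e^{\I\varphi}z_i$ and $K_{ij}=K(x_i,x_j)=e^{-\pi(z_i-z_j)^2/2}$. The coefficient $c_{0,0}$ gives $\E f(x_1)\overline{f(x_2)}=K_{12}$, which proves the first claim. Parseval's identity gives
\[
\E_{a,b}\big[f(x_1)\overline{f(x_2)}\,\overline{f(x_3)}f(x_4)\big]=K_{12}K_{34}\sum_{\lambda\in\Lambda}g(\lambda),
\]
where $\Lambda=e^{-\I\varphi}(\Z+\tau\Z)/\sqrt y$ and $g(\lambda)=\exp(-\pi|\lambda|^2+\pi\bar\lambda(z_4-z_1)+\pi\lambda(z_2-z_3))$.

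Our distribution of $(\tau,\varphi)$ makes $\Lambda$ a Haar-random planar lattice of covolume one. For such a lattice, Siegel's theorem~\cite{Siegel} states that $\E\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)=\int_\C g$ for integrable $g$. Here $g(0)=1$ and $\int_\C g=\exp(\pi(z_4-z_1)(z_2-z_3))$. Hence
\[
\E\big[f(x_1)\overline{f(x_2)}\,\overline{f(x_3)}f(x_4)\big]=K_{12}K_{34}+K_{13}K_{24}.
\]
The case of four equal points, where the integrand is non-negative, shows that all these expectations exist. Summing against the weights of $\nu$ proves the second claim.
\end{proof}

\paragraph{The CircuitThetaSketch.}
Cutting off the series for $\Theta$ would introduce an additive error. To avoid theta evaluations we instead use a periodic variant that can be computed by repeated squaring. Let
\[
\theta_3(v;\tau)=\sum_{l\in\Z}e^{\pi\I\tau l^2+2\pi\I lv},\qquad
\theta_2(v;\tau)=\sum_{l\in\Z+1/2}e^{\pi\I\tau l^2+2\pi\I lv}.
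\]
Given $n\ge2$, put $N=32n^2$. Draw $T\in[N,2N]$, $a\in[0,1)$, $b\in[-\frac12,\frac12)$ and $\xi\in[0,8)$ uniformly and independently. Set $h=1/T$ and $y=\pi h^2/2$. The \emph{periodic feature} is
\begin{equation}\label{eq:periodic}
f^\circ(x)=\pi^{1/4}\sqrt h\;e^{-\pi yb^2+2\pi\I hbx}\;\theta_3(hx+a+\I yb;\ \xi+\I y).
\end{equation}

Next fix a depth $J$. Draw $\xi_J\in[0,8)$ uniformly, and set $\tau_J=\xi_J+\I2^Jy$. Start from $A_J(v)=1$ and $B_J(v)=2e^{\pi\I\tau_J/4}\cos\pi v$. For $j=J-1,\dots,0$, define
\begin{equation}\label{eq:circuit}
A_j(v)=\frac{A_{j+1}(v)^2+B_{j+1}(v)^2}{\sqrt{A_{j+1}(0)^2+B_{j+1}(0)^2}},\qquad
B_j(v)=\pm\frac{2A_{j+1}(v)B_{j+1}(v)}{\sqrt{2A_{j+1}(0)B_{j+1}(0)}},
\end{equation}
with principal square roots and a fresh uniform sign at each level. The \emph{circuit feature} $\tilde f$ is \eqref{eq:periodic} with $A_0(\cdot)$ in place of $\theta_3(\cdot\,;\xi+\I y)$. It can be drawn and evaluated in $O(J)$ operations. We define $\CTS_{m,n,J}$ as the chain of independent circuit features.

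\subsection{Concentration Bounds for ThetaSketch and CircuitThetaSketch}

We first show that a chain loses only a factor $O(d)$ in variance, where a plain product of $d$ features could lose $\kappa^d$.

\begin{lemma}\label{lem:chain}
Let $G$ be a chain, and let $\mu$ be a weighted set on $\R^d$ of size at most $n$.
\begin{enumerate}
\item[(a)] If $\E|\nu(f_{j,u})|^2\le c_j\|\nu\|_K^2$ for all $j,u$ and all $\nu$ of size at most $n$, then $\E\|\mu(G)\|^2\le c_1\cdots c_d\|\mu\|_K^2$.
\item[(b)] If every $f_{j,u}$ is a $(\kappa,n)$-feature and $m\ge3\kappa d$, then
\[
\E\|\mu(G)\|^2=\|\mu\|_K^2\qquad\text{and}\qquad\Var\big[\|\mu(G)\|^2\big]\le\frac{6\kappa d}{m}\|\mu\|_K^4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_1$ be the RKHS map of the one-dimensional kernel, so that we may take $\phi(x)=\phi_1(x_1)\otimes\cdots\otimes\phi_1(x_d)$. Let $v_0=\mathbf1/\sqrt m$ and $v_j(x)=HD_j(x_j)v_{j-1}(x)$. For $0\le j\le d$ and $u\in[m]$, define
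\[
\Psi_{j,u}=\sum_iw_i\,v_j(x^{(i)})_u\;\phi_1(x^{(i)}_{j+1})\otimes\cdots\otimes\phi_1(x^{(i)}_d).
\]
Put $N_j=\sum_u\|\Psi_{j,u}\|^2$ and $S_j=\sum_u\|\Psi_{j,u}\|^4$. Then $N_0=\|\mu\|_K^2$, $S_0=N_0^2/m$ and $N_d=\|\mu(G)\|^2$.

Condition on the layers before $j$. Expanding the tensor factors $j+1,\dots,d$ in an orthonormal basis $(e_t)$ gives $\Psi_{j-1,u}=\sum_t\nu_{u,t}(\phi_1)\otimes e_t$, where each $\nu_{u,t}$ is a weighted set on the numbers $x^{(i)}_j$. In particular $\|\Psi_{j-1,u}\|^2=\sum_t\|\nu_{u,t}\|_K^2$. Let $\Xi_u=\sum_t\nu_{u,t}(f_{j,u})\,e_t$. These vectors are conditionally independent, and
\[
\Psi_{j,u'}=\sum_uH_{u'u}\,\sigma_{j,u}\,\Xi_u .
\]
Since $H$ is orthogonal, $N_j=\sum_u\|\Xi_u\|^2$. In case (a) the conditional expectation of $N_j$ is at most $c_jN_{j-1}$, which proves (a).

In case (b), the conditional expectation of $\|\Xi_u\|^2$ is $\|\Psi_{j-1,u}\|^2$. That of $\|\Xi_u\|^4$ is at most $\kappa\|\Psi_{j-1,u}\|^4$, by Cauchy--Schwarz applied to each pair $t,t'$. Thus
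\[
\E N_j=\E N_{j-1}\qquad\text{and}\qquad\E N_j^2\le\E N_{j-1}^2+\kappa\,\E S_{j-1}.
\]
Averaging over the signs of layer $j$ alone gives
\[
\E_\sigma\|\Psi_{j,u'}\|^4=\frac1{m^2}\Big(N_j^2+2\sum_{u_1\ne u_2}(\operatorname{Re}\langle\Xi_{u_1},\Xi_{u_2}\rangle)^2\Big)\le\frac{3N_j^2}{m^2}.
\]
So $\E S_j\le3\,\E N_j^2/m$ for all $j\ge0$. Hence $\E N_d^2\le(1+3\kappa/m)^dN_0^2\le(1+6\kappa d/m)N_0^2$.
\end{proof}

For the periodic feature, and later for PCA, we need one fact about exponential sums. Let $g(t)=\sum_{i=1}^sc_ie^{\I\lambda_it}$ with $c_i\in\C$ and $\lambda_i\in\R$. K\'os~\cite{Kos} (see also~\cite[Section~1]{Erd}) proved that $|g(0)|^2\le4s^2\int_0^1|g|^2$. By a change of variable, for any interval $I$ with endpoint $t$,
\begin{equation}\label{eq:kos}
|g(t)|^2\le\frac{4s^2}{|I|}\int_I|g|^2 .
\end{equation}
Let $M_g(r)$ be the mean of $|g|^2$ on $[-r,r]$. Then $rM_g'(r)=\frac12(|g(r)|^2+|g(-r)|^2)-M_g(r)$, which is at most $4s^2M_g(r)$ in absolute value. Integrating gives, for $r,\rho>0$,
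\begin{equation}\label{eq:dilate}
e^{-4s^2|\log\rho|}M_g(r)\le M_g(\rho r)\le e^{4s^2|\log\rho|}M_g(r).
\end{equation}

For a weighted set $\nu$ on $\R$, let $\hat\nu(\omega)=\sum_iw_ie^{2\pi\I\omega x^{(i)}}$. With $p(\omega)=\sqrt\pi\,e^{-\pi^2\omega^2}$, we have $\|\nu\|_K^2=\int p\,|\hat\nu|^2$.

\begin{lemma}\label{lem:fourier}
If $\nu$ has size at most $n$, then for all $\omega\in\R$,
\[
p(\omega)|\hat\nu(\omega)|^2\le32n^2\|\nu\|_K^2\qquad\text{and}\qquad|\hat\nu(\omega)|\le(2+|\omega|)^{Cn^2}\|\nu\|_K .
\]
\end{lemma}

\begin{proof}
Take the interval of length $1/4$ that starts at $\omega$ and runs towards the origin. On it $p\ge e^{-\pi^2/16}p(\omega)\ge p(\omega)/2$, so \eqref{eq:kos} gives the first bound. Since $p\ge1/2$ on $[-\frac14,\frac14]$, we get $|\hat\nu|^2\le64n^2\|\nu\|_K^2$ there. For $|\omega|>1/4$, \eqref{eq:kos} and \eqref{eq:dilate} give $|\hat\nu(\omega)|^2\le4n^2(4|\omega|)^{4n^2}M_{\hat\nu}(1/4)$. The second bound follows.
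\end{proof}

\begin{lemma}\label{lem:periodic}
The periodic feature $f^\circ$ is a $(6,n)$-feature.
\end{lemma}

\begin{proof}
Let $q=p|\hat\nu|^2$. Expanding \eqref{eq:periodic} gives
\[
\nu(f^\circ)=\sum_{l\in\Z}c_l\,e^{\pi\I\xi l^2+2\pi\I al},\qquad c_l=\sqrt{h\,p(h(l+b))}\;\hat\nu(h(l+b)).
\]
Let $W=\sum_l|c_l|^2=h\sum_lq(h(l+b))$. Then $\E_a|\nu(f^\circ)|^2=W$ and $\E_bW=\int q=\|\nu\|_K^2$. Two pairs of integers with the same sum and the same sum of squares coincide up to order. Hence $\E_{a,\xi}|\nu(f^\circ)|^4\le2W^2$, and it remains to show $\E W^2\le3\|\nu\|_K^4$.

Let $R(t)=\int q(\omega)q(\omega+t)\,d\omega$. This function is even and non-negative, with $\int R=\|\nu\|_K^4$. We have $\E_bW^2=h\sum_{r\in\Z}R(rh)$. By Lemma~\ref{lem:fourier} and $h\le1/N$, the term $r=0$ is at most $\|\nu\|_K^4$. For the terms $r\ge1$, the substitution $t=r/T$ gives
\[
\E_T\sum_{r\ge1}\frac{R(r/T)}T=\frac1N\int_0^\infty R(t)\,\frac{\#\{r\ge1:Nt\le r\le2Nt\}}{t}\,dt\le2\int_0^\infty R=\|\nu\|_K^4 .
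\]
The terms $r\le-1$ contribute the same amount.
\end{proof}

\subsection{Truncation Bounds for CircuitThetaSketch}

The circuit truncates a theta series at level $J$, where the error is doubly exponentially small in $J$. Lemma~\ref{lem:fourier} converts this into an error \emph{relative} to $\|\nu\|_K$, however small $\|\nu\|_K$ is.

\begin{lemma}\label{lem:trunc}
For $\eta\in(0,1)$ there is a depth $J=O(\log(n/\eta))$ with the following property. No denominator in \eqref{eq:circuit} vanishes, and $\tilde f$ can be coupled with a periodic feature $f^\circ$ and a sign $\chi$ so that, for every outcome and every $\nu$ of size at most $n$,
\[
|\nu(\tilde f)-\chi\,\nu(f^\circ)|\le\eta\|\nu\|_K .
\]
\end{lemma}

\begin{proof}
Condition on $T,a,b$. Note that $y=\Theta(n^{-4})$ and $y<10^{-3}$. Put $M=e^{2/y}$, $L=2^{J-1}$ and $\beta_j=e^{-\pi2^jy/4}$. Take $J$ large enough that $Ly^2\ge10J+10$, that is, $M^{5J+5}\le e^{Ly}$. All suprema below are over the strip $|\operatorname{Im}v|\le y/2$.

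\emph{Facts about theta functions.} The substitution $(l,l')\mapsto(l+l',l-l')$ proves Landen's identities
\begin{equation}\label{eq:landen}
\begin{aligned}
\theta_3(v;2\tau)^2+\theta_2(v;2\tau)^2&=\theta_3(v;\tau)\,\theta_3(0;\tau),\\
2\,\theta_3(v;2\tau)\,\theta_2(v;2\tau)&=\theta_2(v;\tau)\,\theta_2(0;\tau).
\end{aligned}
\end{equation}
Replacing $\tau$ by $\tau+4$ fixes $\theta_3$ and negates $\theta_2$.

Suppose $\operatorname{Im}\tau=2^jy$, and let $g$ be $\theta_3(\cdot\,;\tau)$ or $\theta_2(\cdot\,;\tau)/\beta_j$. We claim that
\begin{equation}\label{eq:size}
\sup|g|\le M\qquad\text{and}\qquad|g(0)|\ge1/M .
\end{equation}
The term of $g$ indexed by $l$ is at most $\exp(-\pi y(l^2-\frac14-|l|))\le2e^{-\pi y|l|}$ on the strip, and these bounds sum to at most $M$. For the lower bound, put $z=e^{\pi\I\tau}$. The Jacobi triple product gives
\[
\theta_3(0;\tau)=\prod_{l\ge1}(1-z^{2l})(1+z^{2l-1})^2,\qquad
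\theta_2(0;\tau)=2e^{\pi\I\tau/4}\prod_{l\ge1}(1-z^{2l})(1+z^{2l})^2 .
\]
So $|g(0)|\ge\prod_{l\ge1}(1-e^{-\pi yl})^3\ge e^{-\pi/(2y)}$, using $\int_0^\infty-\log(1-e^{-t})\,dt=\pi^2/6$.

\emph{One normalization.} Suppose $g$ satisfies \eqref{eq:size} and $\sup|U-g(0)g|\le\zeta\le1/(2M^2)$. Then $U(0)=g(0)^2(1+t)$ with $|t|\le M^2\zeta\le1/2$. So $U(0)\ne0$ and $|(1+t)^{-1/2}-1|\le|t|$. For a suitable sign $\chi'$ it follows that
\begin{equation}\label{eq:step}
\sup\big|U/\sqrt{U(0)}-\chi'g\big|\le2M\zeta+M^3\zeta\le2M^3\zeta .
\end{equation}

\emph{The coupling.} For $j=J,\dots,0$ we construct a sign $\chi_j$ and a number $\tau_j$ with $\operatorname{Im}\tau_j=2^jy$ and $\operatorname{Re}\tau_j$ uniform in $[0,8)$, such that
\[
E_j:=\max\Big\{\sup|A_j-\chi_j\theta_3(\cdot\,;\tau_j)|,\ \beta_j^{-1}\sup|B_j-\chi_j\theta_2(\cdot\,;\tau_j)|\Big\}\le M^{5(J-j)+1}e^{-2Ly}.
\]
By the choice of $J$, the right side is at most $M^{-4}e^{-Ly}$.

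Take $\chi_J=1$. Each term omitted from $A_J$ has $l^2\ge1$, and each term omitted from $B_J$ has $l^2-\frac14\ge1$. So each is smaller than the bound used for \eqref{eq:size} by a factor $e^{-\pi(2^J-1)y}\le e^{-2Ly}$. This gives the bound on $E_J$.

Given level $j+1$, let $\tau'=\tau_{j+1}/2$. By \eqref{eq:landen} and \eqref{eq:size}, the first numerator in \eqref{eq:circuit} is within $6ME_{j+1}$ of $g(0)g$ for $g=\theta_3(\cdot\,;\tau')$. Since $\beta_{j+1}=\beta_j^2$, the same holds for the second numerator divided by $\beta_j^2$, with $g=\theta_2(\cdot\,;\tau')/\beta_j$. So \eqref{eq:step} applies. It shows that $A_j$ and $B_j/\beta_j$ are within $12M^4E_{j+1}\le M^5E_{j+1}$ of $\chi'\theta_3(\cdot\,;\tau')$ and $\chi''\theta_2(\cdot\,;\tau')/\beta_j$, for some signs $\chi',\chi''$. Set $\chi_j=\chi'$. Set $\tau_j=\tau'$ if $\chi''=\chi'$, and $\tau_j=\tau'+4$ otherwise. Then $E_j\le M^5E_{j+1}$. Because of the fresh sign in \eqref{eq:circuit}, the two cases are equally likely given all earlier choices. Since $\operatorname{Re}\tau'$ is uniform in $[0,4)$, it follows that $\operatorname{Re}\tau_j$ is uniform in $[0,8)$.

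\emph{From uniform error to relative error.} Define $f^\circ$ using $\xi=\operatorname{Re}\tau_0$, and let $\chi=\chi_0$. This $\xi$ is uniform given $T,a,b$, so $f^\circ$ has the right distribution. For real $t$, expand
\[
A_0(t+\I yb)-\chi\,\theta_3(t+\I yb;\tau_0)=\sum_{l\in\Z}\gamma_l\,e^{2\pi\I lt}.
\]
By induction $A_j$ is an even and $B_j$ an odd polynomial in $\cos\pi v$, of degree at most $2^{J-j}$. So $A_0$ contributes only to $|l|\le L$. For these $l$ we have $|\gamma_l|\le E_0\le e^{-yL}$. For $|l|>L$ we have $|\gamma_l|\le e^{-\pi y(l^2-|l|)}\le e^{-y|l|}$. The prefactor in \eqref{eq:periodic} has modulus at most one, so Lemma~\ref{lem:fourier} gives
\[
|\nu(\tilde f)-\chi\,\nu(f^\circ)|\le\sum_l|\gamma_l|\,|\hat\nu(h(l+b))|\le\|\nu\|_K\sum_le^{-y\max(|l|,L)}(3+|l|)^{Cn^2}.
\]
Choose $J=O(\log(n/\eta))$ so that $L$ exceeds a sufficiently large fixed polynomial in $n/\eta$. Then $(3+t)^{Cn^2}\le e^{yt/2}$ for all $t\ge L$, and the last sum is at most $(2L+1+4/y)e^{-yL/2}\le\eta$.
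\end{proof}

\section{Application to the Gaussian Kernel Distance}

For a probability distribution $P$ on $\R^d$, let $F(P)=\int G\,dP$, and define $\DK$ through the means $\int\phi\,dP$. A point set is identified with the uniform distribution on it.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$, and draw $G$ from $\TS_m$ with $m\ge12d/(\eps^2\delta)$. For any two probability distributions $P,Q$ on $\R^d$, with probability at least $1-\delta$,
\[
\big|\|F(P)-F(Q)\|^2-\DK^2(P,Q)\big|\le\eps\,\DK^2(P,Q).
\]
Computing $G(x)$ takes $dm$ theta evaluations and $O(dm\log m)$ other operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:theta}, a theta feature is a $(2,n)$-feature for every $n$. So Lemma~\ref{lem:chain} gives, for every weighted set $\mu$,
\begin{equation}\label{eq:var}
\E\big(\|\mu(G)\|^2-\|\mu\|_K^2\big)^2\le\frac{12d}m\|\mu\|_K^4 .
\end{equation}
Apply this to the difference of the empirical distributions of growing samples from $P$ and $Q$. Both $G$ and $\phi$ are bounded and continuous, so their sample means converge almost surely. Fatou's lemma then gives \eqref{eq:var} for $\mu=P-Q$, and Chebyshev's inequality finishes the proof.
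\end{proof}

\paragraph{Using the CircuitThetaSketch to avoid special functions.}
If a bound on the number of points is known, elementary operations suffice.

\begin{theorem}\label{thm:circuit}
Let $\eps\in(0,1)$ and $n\ge2$. Draw $\tilde G$ from $\CTS_{m,n,J}$ with suitable $m=O(d/\eps^2)$ and $J=O(\log(nd/\eps))$. For every weighted set $\mu$ on $\R^d$ of size at most $n$, with probability at least $9/10$,
\[
\big|\|\mu(\tilde G)\|^2-\|\mu\|_K^2\big|\le\eps\|\mu\|_K^2 .
\]
In particular, \eqref{eq:goal} holds whenever $|P|+|Q|\le n$. Drawing $\tilde G$, and computing $\tilde G(x)$, each take $O(\frac{d^2}{\eps^2}\log\frac{nd}\eps)$ operations.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:trunc} with $\eta=\eps/(150d)$, independently to each feature of $\tilde G$. Let $G^\circ$ be the chain of the coupled functions $\chi f^\circ$, with the same signs $\sigma_{j,u}$ as $\tilde G$. Multiplying by $\chi$ does not change $|\nu(f^\circ)|$, so these are $(6,n)$-features by Lemma~\ref{lem:periodic}. By Lemma~\ref{lem:chain}(b) and Chebyshev's inequality, $m=O(d/\eps^2)$ ensures
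\[
\big|\|\mu(G^\circ)\|^2-\|\mu\|_K^2\big|\le\tfrac\eps2\|\mu\|_K^2
\]
with probability at least $24/25$.

The product \eqref{eq:chain} is linear in each layer. So $\tilde G-G^\circ$ is a sum of $d$ chains, where the $j$th uses $\tilde f$ in the layers before $j$, $\tilde f-\chi f^\circ$ in layer $j$, and $\chi f^\circ$ in the layers after $j$. Lemma~\ref{lem:chain}(a) gives
\[
\big(\E\|\mu(\tilde G-G^\circ)\|^2\big)^{1/2}\le\sum_{j=1}^d\eta(1+\eta)^{j-1}\|\mu\|_K\le\tfrac\eps{50}\|\mu\|_K .
\]
Hence $\|\mu(\tilde G-G^\circ)\|\le\frac\eps{10}\|\mu\|_K$ with probability at least $24/25$. When both events hold, $\|\mu(\tilde G)\|^2$ and $\|\mu(G^\circ)\|^2$ differ by at most $\frac\eps2\|\mu\|_K^2$. The running time is $O(dm(J+\log m))$.
\end{proof}

\section{Application to Kernel PCA}\label{sec:pca}

For PCA, inequality \eqref{eq:dilate} lets us sketch the input before any feature map is applied. In this section $K(x,x')=\psi(\|x-x'\|)$ is any continuous positive semidefinite kernel on $\R^d$ with $\psi(0)=1$. We use the same $\psi$ on $\R^m$ for $m\le d$. Weights are real, and $\langle\cdot,\cdot\rangle_K$ is the bilinear form of $\|\cdot\|_K$. For $X=\{x_1,\dots,x_n\}$ and $V\in\R^{n\times k}$ with orthonormal columns, let
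\[
\cost_X(V)=\|B_X-VV^TB_X\|_F^2=\Tr\big((I-VV^T)K_X\big),\qquad\OPT_X=\min_V\cost_X(V).
\]

\paragraph{Slicing a radial kernel.}
By Bochner's theorem, $K$ is the Fourier transform of a rotation-invariant probability measure. The uniform measure on a sphere in $\R^d$ projects to the uniform measure on a ball in $\R^{d-2}$. So if $\mu=\sum_iw_i\delta_{x_i}$ lies in an affine subspace of dimension $d-2$, then in any orthonormal coordinates on that subspace,
\begin{equation}\label{eq:slice}
\|\mu\|_K^2=\E\Big|\sum_iw_ie^{\I\langle\omega,x_i\rangle}\Big|^2,
\end{equation}
where $\omega$ is uniform in a centered ball of random radius. Given the radius and all coordinates of $\omega$ but one, the remaining coordinate is uniform on some interval $[-r,r]$.

Let $\Pi:\R^d\to\R^m$ be linear with $m\le d$, and write $\Pi\mu=\sum_iw_i\delta_{\Pi x_i}$. We measure the change in the kernel by
\[
\Delta(\mu,\nu)=\langle\Pi\mu,\Pi\nu\rangle_K-\langle\mu,\nu\rangle_K .
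\]
For a finite set $T\subset\R^d$, let $U$ be an orthonormal basis for the span of the differences of its points, and put $Z_T=\|U^T\Pi^T\Pi U-I\|_F$. The next lemma says that a near-isometry of $T$ changes the Gram matrix of $T$ \emph{multiplicatively}, however ill-conditioned that matrix is.

\begin{lemma}\label{lem:stable}
Suppose $|T|\le s\le d-2$ and $Z_T\le1/(8s^{5/2})$. Then all $\mu,\nu$ supported on $T$ satisfy
\[
|\Delta(\mu,\nu)|\le8s^{5/2}Z_T\,\|\mu\|_K\|\nu\|_K .
\]
\end{lemma}

\begin{proof}
Choose coordinates in which $U^T\Pi^T\Pi U$ is diagonal, with entries $\rho_j^2$. Then $\Pi T$ is congruent to the set obtained from $T$ by multiplying coordinate $j$ by $\rho_j>0$, for each $j$. Rescale one coordinate at a time. In \eqref{eq:slice}, condition on the radius and on the other coordinates of $\omega$. The conditional expectation is $M_g(r)$ for an exponential sum $g$ with at most $s$ terms, and the rescaling replaces it by $M_g(\rho_jr)$. By \eqref{eq:dilate}, $\|\Pi\mu\|_K^2$ lies between $e^{-u}\|\mu\|_K^2$ and $e^{u}\|\mu\|_K^2$, where
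\[
u=4s^2\sum_j|\log\rho_j|\le4s^2\sum_j|\rho_j^2-1|\le4s^{5/2}Z_T\le1/2 .
\]
Since $e^u-1\le2u$, the claim holds for $\mu=\nu$. Polarization gives the general case.
\end{proof}

A sketch whose size is independent of $n$ will distort some points badly. For those points we use a cruder bound.

\begin{lemma}\label{lem:flat}
Let $z$ be the orthogonal projection of $x$ onto an affine subspace of dimension at most $d-3$.
\begin{enumerate}
\item[(a)] Every $\mu$ supported on that subspace satisfies $\|\delta_x-\delta_z\|_K\le2\|\delta_x-\mu\|_K$.
\item[(b)] If $L\ge1$ and $\|x'-z'\|\le L\|x-z\|$, then $\|\delta_{x'}-\delta_{z'}\|_K\le CL\|\delta_x-\delta_z\|_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose coordinates with $z=0$ and $x=(t,0,\dots,0)$, so that the first coordinate vanishes on the subspace. Condition in \eqref{eq:slice} on everything but $\omega_1$, which is then uniform on $[-r,r]$. Write $\sinc u=(\sin u)/u$. The conditional value for $\delta_x-\delta_z$ is $2(1-\sinc rt)$. For $\delta_x-\mu$ it is $\E|e^{\I\omega_1t}-c|^2$ for some constant $c$. This is at least the variance $1-\sinc^2rt\ge\frac12(1-\sinc rt)$, which proves (a). Part (b) holds because $1-\sinc u$ is within constant factors of $\min(u^2,1)$.
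\end{proof}

\paragraph{Sketching the input.}
A \CS matrix $\Pi\in\R^{m\times d}$ has one random sign in a random row of each column, and zeros elsewhere. It can be applied to $X$ in time $O(\nnz(X))$~\cite{CW}. If $U$ has $w$ orthonormal columns, then $\E\|U^T\Pi^T\Pi U-I\|_F^2\le(w^2+w)/m$~\cite{NN}. In particular, $\E Z_T^2\le|T|^2/m$.

\begin{theorem}\label{thm:pcp}
Let $\eps\in(0,1)$, and let $\Pi$ be a \CS with $m$ rows, where $Ck^8/\eps^2\le m\le d$. For every radial kernel as above and every finite $X\subset\R^d$, with probability at least $99/100$,
\[
|\cost_{\Pi X}(V)-\cost_X(V)|\le\eps\,\cost_X(V)\qquad\text{for all }V.
\]
\end{theorem}

\begin{proof}
Guruswami and Sinop~\cite{GS} prove that for $r\ge k$, every matrix has a set of at most $r$ rows such that projecting onto their span has squared Frobenius error at most $\frac{r+1}{r+1-k}$ times that of the best rank-$k$ approximation. Apply this to $B_X$ with $r=2k$. We get $S\subset X$ with $1\le|S|\le2k$, which is used only in the analysis.

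Choose weighted sets $e_1,e_2,\dots$ on $S$ whose images form an orthonormal basis of the span of $\phi(S)$. Let $Y_{ia}=\langle\delta_{x_i},e_a\rangle_K$, and define the residual $\nu_i$ by
\[
\delta_{x_i}=\sum_aY_{ia}e_a+\nu_i .
\]
Then $\nu_i$ is supported on $S\cup\{x_i\}$ and is orthogonal to every $e_a$. So
\begin{equation}\label{eq:head}
K_X\succeq YY^T\qquad\text{and}\qquad t:=\sum_i\|\nu_i\|_K^2\le2\,\OPT_X .
\end{equation}
Put $s=2k+2$, $z_0=1/(8s^{5/2})$ and $Z_{ij}=Z_{S\cup\{x_i,x_j\}}$. Let $\mathcal E$ be the event $Z_S\le z_0$. It fails with probability at most $64s^7/m$.

\emph{A bound for all pairs.} We claim that on $\mathcal E$,
\begin{equation}\label{eq:pair}
|\Delta(\mu,\nu)|\le Cs^{5/2}Z_{ij}\|\mu\|_K\|\nu\|_K
\end{equation}
whenever each of $\mu,\nu$ is either $\nu_i$, or $\nu_j$, or supported on $S$. If $Z_{ij}\le z_0$, this is Lemma~\ref{lem:stable}. So suppose $Z_{ij}>z_0$.

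Let $z_i$ be the projection of $x_i$ onto the affine hull of $S$, and split $\nu_i=(\delta_{x_i}-\delta_{z_i})+\nu_i'$. By Lemma~\ref{lem:flat}(a), the two parts have norms at most $2\|\nu_i\|_K$ and $3\|\nu_i\|_K$. The map $\Pi$ stretches $x_i-z_i$ by at most $\sqrt{1+Z_{ij}}$, so Lemma~\ref{lem:flat}(b) bounds the image of the first part. The second part is supported on $S\cup\{z_i\}$, and $Z_{S\cup\{z_i\}}=Z_S\le z_0$. By Lemma~\ref{lem:stable}, $\Pi$ at most doubles its squared norm. Together,
\[
\|\Pi\nu_i\|_K\le C\sqrt{1+Z_{ij}}\,\|\nu_i\|_K .
\]
The same bound holds for $\nu_j$ and for weighted sets on $S$. Cauchy--Schwarz now gives $|\Delta(\mu,\nu)|\le C(1+Z_{ij})\|\mu\|_K\|\nu\|_K$. Since $1<8s^{5/2}Z_{ij}$, this proves \eqref{eq:pair}.

\emph{The error matrices.} By bilinearity,
\[
K_{\Pi X}-K_X=Y\Delta_1Y^T+Y\Delta_2+\Delta_2^TY^T+\Delta_3,
\]
where $\Delta_1,\Delta_2,\Delta_3$ have entries $\Delta(e_a,e_b)$, $\Delta(e_a,\nu_i)$ and $\Delta(\nu_i,\nu_j)$. On $\mathcal E$, Lemma~\ref{lem:stable} gives $\|\Delta_1\|_2\le8s^{5/2}Z_S$. By \eqref{eq:pair}, column $i$ of $\Delta_2$ has norm at most $Cs^{5/2}Z_{ii}\|\nu_i\|_K$, and $|(\Delta_3)_{ij}|\le Cs^{5/2}Z_{ij}\|\nu_i\|_K\|\nu_j\|_K$. Each $Z$ here has second moment at most $s^2/m$. So with $\gamma^2=Cs^7/m$,
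\[
\E\big[\mathbf1_{\mathcal E}\|\Delta_1\|_2^2\big]\le\gamma^2,\qquad
\E\big[\mathbf1_{\mathcal E}\|\Delta_2\|_F^2\big]\le\gamma^2t,\qquad
\E\big[\mathbf1_{\mathcal E}\|\Delta_3\|_F^2\big]\le\gamma^2t^2 .
\]
Minkowski's inequality also gives $\E[\mathbf1_{\mathcal E}(\Tr\,\Delta_3)^2]\le\gamma^2t^2$. Let $\eta=50\gamma$. By Markov's inequality, with probability at least $99/100$,
\[
\|\Delta_1\|_2\le\eta,\qquad\|\Delta_2\|_F\le\eta\sqrt t,\qquad\|\Delta_3\|_F\le\eta t,\qquad|\Tr\,\Delta_3|\le\eta t .
\]

\emph{Conclusion.} Take any $V$, and let $W=I-VV^T$. By \eqref{eq:head}, $\|WY\|_F^2\le\cost_X(V)$ and $t\le2\,\cost_X(V)$. Since $\|VV^T\|_F=\sqrt k$,
\begin{align*}
\big|\Tr\big(W(K_{\Pi X}-K_X)\big)\big|
&\le\eta\|WY\|_F^2+2\eta\sqrt t\,\|WY\|_F+\eta t+\sqrt k\,\eta t\\
&\le8\sqrt k\,\eta\;\cost_X(V).
\end{align*}
The lower bound on $m$ makes $8\sqrt k\,\eta\le\eps$.
\end{proof}

\begin{theorem}\label{thm:pca}
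For every radial kernel as above, every $X\subset\R^d$ of size $n$, every $k\le n$ and every $\eps\in(0,1)$, one can compute in time $O(\nnz(X))+n\cdot\poly(k/\eps)$ a matrix $V$ that satisfies \eqref{eq:pca} with probability at least $9/10$.
\end{theorem}

\begin{proof}
Let $m=\lceil Ck^8/\eps^2\rceil$. Put $X'=\Pi X$ if $m\le d$, and $X'=X$ otherwise. Any entry of $K_{X'}$ can now be computed in $O(m)$ time.

Run the adaptive sampling algorithm of Deshpande and Vempala~\cite{DV} on the rows of $B_{X'}$. It selects $r=O(k/\eps+k^2\log(k+1))$ rows in rounds, each row with probability proportional to its squared distance from the span of the earlier rounds. With probability at least $1/2$, the final span contains the rows of a rank-$k$ approximation with squared error at most $(1+\eps)\OPT_{X'}$. Gram--Schmidt in the RKHS maintains the required distances with $O(nr)$ kernel evaluations and $O(nr^2)$ other operations. It also produces the matrix $Y'$ of coordinates of all $n$ projected rows. As $\Tr\,K_{X'}=n$, the guarantee reads
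\[
n-\|[Y']_k\|_F^2\le(1+\eps)\OPT_{X'} .
\]
Repeat five times and keep the run with the smallest left side. Let $V$ consist of $k$ top left singular vectors of $Y'$. Since $K_{X'}\succeq Y'Y'^T$, we have $\cost_{X'}(V)\le n-\|[Y']_k\|_F^2$. Theorem~\ref{thm:pcp} then gives
\[
\cost_X(V)\le\frac{(1+\eps)^2}{1-\eps}\OPT_X
\]
with probability at least $1-\frac1{32}-\frac1{100}$. Rescaling $\eps$ by a constant gives \eqref{eq:pca}. The total time is $O(\nnz(X)+nrm+nr^2)$.
\end{proof}

\section{Extensions and Data Analysis Implications}\label{sec:ext}

We identify $\C^m$ with $\R^{2m}$. Applying a \CS to the output of either Gaussian sketch reduces its dimension to $O(1/\eps^2)$ in $O(m)$ time. The median of $O(\log(1/\delta))$ independent estimates fails with probability at most $\delta$. Since $\mu(G)$ is linear in $\mu$, the sketches can be merged, and maintained under insertions and deletions.

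\subsection{Subspace Embeddings without Regularization}
Let $K$ be the Gaussian kernel, and let $\mu_1,\dots,\mu_r$ be real weighted sets that are orthonormal for $K$. By \eqref{eq:var} and polarization, each entry of the Gram matrix of $\mu_1(G),\dots,\mu_r(G)$ has mean squared error $O(d/m)$. So for $m=O(dr^2/\eps^2)$, this matrix is within $\eps$ of the identity in Frobenius norm with probability $9/10$. The \TS then preserves all squared norms in the span within $1\pm\eps$. For $r=n$, the Gram matrix $\tilde K_X$ of the sketched points satisfies $(1-\eps)K_X\preceq\tilde K_X\preceq(1+\eps)K_X$.

\subsection{LSH for Point Sets and Distributions}
A hash family is $(r_1,r_2,p_1,p_2)$-sensitive if pairs within distance $r_1$ collide with probability at least $p_1$, and pairs beyond $r_2$ collide with probability at most $p_2$. Take a Euclidean family that is $((1+\eps)r,(1-\eps)cr,p_1,p_2)$-sensitive, for instance that of~\cite{AI}. Compose each hash function with a fresh $F$ from Theorem~\ref{thm:main}. The result is $(r,cr,(1-\delta)p_1,p_2+\delta)$-sensitive for the Gaussian kernel distance on all probability distributions on $\R^d$. The cost of $G$ does not depend on the scale $r$.

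\subsection{Kernel $k$-Means}
The kernel $k$-means cost of a partition of $X$ into $k$ clusters is $\cost_X(V)$, where the columns of $V$ are the normalized indicator vectors of the clusters~\cite{CEMMP}. So by Theorem~\ref{thm:pcp}, for every radial kernel, a $c$-approximate clustering of $\Pi X$ is a $c\,\frac{1+\eps}{1-\eps}$-approximate clustering of $X$.

\medskip
Two questions remain open. We do not know whether \eqref{eq:goal} can be achieved in time near-linear in both $n$ and $d$. We have also not tried to optimize the exponent of $k$ in Theorem~\ref{thm:pcp}.

\end{document}
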